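\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cG}{{\cal G}}
\newcommand{\BSC}{W_{\mathrm{BSC}(q)}}

\begin{document}

\title{Bounds on Oblivious Transfer Capacity with Independent Choices Using Error Locations and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oblivious transfer (OT) capacity of the binary symmetric channel (BSC) has unbounded slope at crossover probability $q=0$. In that result, all transferred bits depend on a single choice of the receiver. We ask what happens, against the passive adversary, when every bit has its own choice, as in the secure evaluation of a circuit. We show that the slope remains unbounded but that at least half of the rate is lost: as $q\downarrow0$, the bit-OT capacity lies between $(\frac{9}{55}-o(1))h(q)$ and $\frac12h(q)$, whereas the usual OT capacity is $(1-o(1))h(q)$. For oblivious linear evaluation, the analogue of bit OT over a finite field, we determine the leading term: the capacity, optimized over the field, is $(\frac12-o(1))h(q)$. The upper bound comes from a new single-letter converse that holds for all interactive protocols over any finite channel whose transition probabilities are all positive. It also shows that the bit-OT capacity is a discontinuous function of the channel.
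\end{abstract}

\section{Introduction}\label{section:introduction}

For most functions, secure two-party computation \cite{Yao} cannot be carried out with information-theoretic security over a noiseless link alone. It becomes possible once the parties have oblivious transfer (OT) \cite{Kilian}, and OT can in turn be built from a noisy channel \cite{CK}. The efficiency of the last step is usually measured by the OT capacity $C_{\mathtt{OT}}$ of Nascimento and Winter \cite{NW}. There, the receiver selects one of two long strings by a single bit, and one counts string bits per channel use. General bounds are due to Ahlswede and Csisz\'ar \cite{AC} and to Rao and Prabhakaran \cite{RP}.

For the binary symmetric channel (BSC) with crossover probability $q$, Suda and Watanabe \cite{SW} showed that the slope of $C_{\mathtt{OT}}$ at $q=0$ is unbounded. Their protocol uses the polarization matrix to turn one error in a block of length $N$ into an erasure of about $\log N$ bits. Koyama and Watanabe \cite{KW} have since obtained the lower bound $h(2q(1-q))-h(q)$, where $h$ is the binary entropy function; they also report a concurrent bound of the form $h(q)-O(q)$ by Mergen. Together with the upper bound $h(q)$ of \cite{AC}, this gives
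\begin{align}\label{eq:string}
C_{\mathtt{OT}}(\BSC)=(1-o(1))h(q)\qquad(q\downarrow0).
\end{align}

The $\log N$ bits obtained from an erased block in \cite{SW} all depend on the same choice. The standard secure evaluation of a circuit, however, needs fresh choices at every multiplication gate. Giving each erased block its own choice yields at most $q$ choices per channel use, since every erased block contains an error. This raises the question of the present paper. \emph{Can a single error supply many independent choices, and if so, is the whole noise entropy $h(q)$ available for them?}

We treat bit OT together with oblivious linear evaluation (OLE) over $\F_Q$, which plays the same role for arithmetic circuits and is bit OT when $Q=2$. Let $C_Q(W)$ be the capacity of a channel $W$ for independent instances against the passive adversary, where an instance counts as $\log Q$ bits. Wang and Ishwar \cite{WI} studied this kind of rate for erasure channels. For the BSC, Harnik et al.\ \cite{HIKN} proved that the bit-OT rate is positive, and Ishai et al.\ \cite{IKOPSW} extended this to active adversaries. Upper bounds follow from monotones \cite{WW14} and from the tension region \cite{PP}. To our knowledge, neither a lower bound of larger order than $q$ nor an upper bound with leading term below $h(q)$ was known.

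We prove that, as $q\downarrow0$,
\begin{align*}
\Big(\frac{9}{55}-o(1)\Big)h(q)\le C_2(\BSC)\le\frac{h(q)}{2},
\qquad
\sup_Q C_Q(\BSC)=\Big(\frac12-o(1)\Big)h(q).
\end{align*}
Thus one error is worth $\Theta(\log\frac1q)$ independent bit OTs, and over the best fields independent choices cost half of \eqref{eq:string}. We do not determine the leading constant for $Q=2$.

The idea of the lower bound is to evaluate parity checks in a larger group and to keep the results secret. If a block contains one error, the two results are additive shares of a label of the error location. For a suitable group these shares are about $\log\frac1q$ slightly faulty instances of bit OT, or the corresponding number of OLEs. A known protocol then removes the faults. It multiplies two polynomials (more generally, two functions on a curve), and the doubling of the degree costs half of the rate.

The idea of the upper bound is that no protocol can avoid this cost. Suppose that all transition probabilities are positive. Disclose a random fraction $s$ of the channel inputs to the receiver, and a fraction slightly above $1-s$ of the outputs to the sender. We show that almost every instance then loses the secrecy of one of its two inputs, and that which one is lost does not depend on the particular symbols disclosed. Each input therefore has a threshold, as in secret sharing. An input with threshold $s$ consumes $1/s$ times its own entropy, and the two thresholds add up to at most $1$ on average.

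This bound applies however small the transition probabilities are, and so it reveals a discontinuity. The erasure channel with erasure probability $\frac12$ yields $\frac12$ bit OT per use. If its unerased symbols are flipped with probability $q\in(0,1)$, it yields at most $\frac13(1+h(q))$. No upper bound that is continuous in the channel can detect this drop.

\section{Problem Formulation}\label{section:problem}

Logarithms are to base $2$. We write $[n]=\{1,\ldots,n\}$ and $X_{\cS}=(X_i)_{i\in\cS}$, and $I(\cdot\wedge\cdot)$ denotes mutual information. The variational distance $d_{\mathtt{var}}$ is half of the $\ell_1$ distance. Products of vectors are taken coordinatewise.

Fix a finite field $\F_Q$ and a memoryless channel $W$ with finite alphabets ${\cal X}$ and ${\cal Y}$. The sender $\cP_1$ has inputs $A,K\in\F_Q^m$, and the receiver $\cP_2$ has an input $B\in\F_Q^m$. The three vectors are uniform and independent. The receiver is to obtain
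\begin{align*}
O_j=A_jB_j+K_j,\qquad j\in[m].
\end{align*}
For $Q=2$, the bit $B_j$ selects one of $K_j$ and $K_j+A_j$, so the task consists of $m$ independent bit OTs.

The parties use $W$ from $\cP_1$ to $\cP_2$ at most $n$ times. They have local randomness and may talk over a noiseless channel before, between and after the channel uses. The channel inputs may depend on the earlier discussion. All random variables of a protocol have finite range. Let $\Pi$ be the noiseless transcript. The view $V_1$ of $\cP_1$ consists of $(A,K,X^n,\Pi)$ and its local randomness. The view $V_2$ of $\cP_2$ consists of $(B,Y^n,\Pi)$ and its local randomness. The receiver outputs $\hat O=\hat O(V_2)$.

A protocol realizes \emph{$\varepsilon$-secure OLE of length $m$} if
\begin{align}
\Pr(\hat O\neq O)&\le\varepsilon,\label{eq:correct}\\
d_{\mathtt{var}}(P_{AV_2},P_A\times P_{V_2})&\le\varepsilon,\label{eq:security-1}\\
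d_{\mathtt{var}}(P_{BV_1},P_B\times P_{V_1})&\le\varepsilon.\label{eq:security-2}
\end{align}
We call $R$ achievable if, for each $\varepsilon>0$ and all large $n$, such a protocol exists with $m\log Q\ge nR$. The supremum of the achievable rates is $C_Q(W)$, and $C_2(W)$ is the \emph{bit-OT capacity}.

Multiplying the conditional probabilities of the successive steps of a protocol gives
\begin{align}\label{eq:rectangle}
P_{V_1V_2}(v_1,v_2)=f_1(v_1)f_2(v_2)\prod_{i=1}^nW(y_i|x_i)
\end{align}
whenever $v_1$ and $v_2$ contain the same transcript. Here $f_k$ collects the steps taken by $\cP_k$.

\section{Review of Standard Protocol for Faulty Instances}\label{section:standard}

This section recalls how slightly faulty instances of OLE are converted into secure ones. The method is the error-tolerant combiner of \cite{HIKN}, based on algebraic-geometric secret sharing \cite{CC} and on precomputed OT \cite{Beaver}. We include the analysis because we need its precise rate.

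\paragraph*{OLE as Additive Shares}
Let $\cG=\F_Q\times\F_Q$ with the operation
\begin{align*}
(a,u)\boxplus(b,v)=(a+b,\;u+v+ab).
\end{align*}
This is an abelian group with identity $(0,0)$ and inverse $\boxminus(a,u)=(-a,a^2-u)$. The sum has second component $0$ exactly when $u+v+ab=0$, which is the relation of a random OLE. For $Q=2$ we have $\cG\cong\mathbb{Z}_4$, and this is the known description of OT by the $4$-ary typewriter channel \cite[Example 4]{AC}. We identify $\cG^d$ with $\F_Q^d\times\F_Q^d$.

Suppose that $\cP_k$ observes $U_k$ and computes from it a share $S_k\in\cG^d$. We call this a \emph{$\gamma$-faulty instance of width $d$} if
\begin{align}\label{eq:faulty}
\E\Big[Q^d\min_{t\in\F_Q^d}\Pr\big(S_1\boxplus S_2=(t,0)\,\big|\,U_k\big)\Big]\ge1-\gamma
\qquad\text{for }k=1,2.
\end{align}
When the sum is $(t,0)$, call the instance \emph{$k$-good} with probability equal to the minimum in \eqref{eq:faulty} divided by $\Pr(S_1\boxplus S_2=(t,0)|U_k)$. All other instances are \emph{$k$-bad}. This marking is used only in the analysis. An instance is $k$-good with probability at least $1-\gamma$. Given $U_k$ and that it is $k$-good, its sum is uniform on $\F_Q^d\times\{0\}$.

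\begin{proposition}\label{proposition:standard}
Let $Q=\ell^2$ for a prime power $\ell\ge7$, let
\begin{align*}
\rho_Q:=\frac12-\frac{3}{\sqrt Q+1},
\end{align*}
and let $0<\gamma<\rho_Q/4$. From $\nu$ independent copies of a $\gamma$-faulty instance of width $d$, generated independently of the inputs, the parties can realize $\varepsilon$-secure OLE of length $m$ with $\varepsilon\to0$ and $\frac{m}{d\nu}\to\rho_Q-4\gamma$ as $\nu\to\infty$. This remains true if $A$ and $B$ are not uniform.
\end{proposition}

\paragraph*{The Code}
For every $r\ge1$ there is a function field over $\F_{\ell^2}$ of genus at most $g:=\ell^r$ with at least $(\ell-1)g$ rational places \cite{GS}. For large $r$, put
\begin{align*}
\nu_0=\Big\lfloor\frac{2(\ell+1)g}{3}\Big\rfloor,\qquad
e=\lceil2\gamma\nu_0\rceil,\qquad
\mu=\Big\lfloor\frac{\nu_0}{2}\Big\rfloor-2g-2e.
\end{align*}
Then $\nu_0+\mu\le(\ell-1)g$, and $\mu/\nu_0\to\rho_Q-4\gamma$ as $r\to\infty$. Choose distinct rational places $\alpha_1,\ldots,\alpha_{\nu_0},\beta_1,\ldots,\beta_\mu$. By weak approximation, there is a divisor $D$ of degree $\mu+e+2g-1$ whose support avoids them. The spaces $\cL(D)$ and $\cL(2D)$ have two properties.
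\begin{enumerate}
\item[(a)] Evaluation at any $\mu+e$ or fewer of the chosen places is surjective on both spaces. This follows from the Riemann--Roch theorem, since $\deg D-(\mu+e)\ge2g-1$.
\item[(b)] Products of two elements of $\cL(D)$ lie in $\cL(2D)$. A nonzero element of $\cL(2D)$ vanishes at no more than $2\deg D<\nu_0-2e$ of the $\alpha_i$, so $e$ errors can be corrected.
\end{enumerate}

\paragraph*{Standard Protocol}
One batch uses $\nu_0$ instances, in which $\cP_1$ has shares $(a_i,u_i)$ and $\cP_2$ has shares $(b_i,v_i)$. It handles $d\mu$ OLEs, whose inputs we group into vectors $A_j,K_j,B_j\in\F_Q^d$ for $j\in[\mu]$.

\medskip\noindent\textbf{Protocol 1} (one batch)
\begin{enumerate}
\item $\cP_1$ draws $f_A\in\cL(D)^d$ and $f_K\in\cL(2D)^d$ uniformly subject to $f_A(\beta_j)=A_j$ and $f_K(\beta_j)=K_j$. Likewise, $\cP_2$ draws $f_B\in\cL(D)^d$ subject to $f_B(\beta_j)=B_j$.
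\item For each $i$, $\cP_2$ sends $b_i'=f_B(\alpha_i)-b_i$.
\item For each $i$, $\cP_1$ sends $a_i'=f_A(\alpha_i)-a_i$ and $u_i'=f_K(\alpha_i)+f_A(\alpha_i)b_i'-u_i$.
\item $\cP_2$ computes $z_i=u_i'+a_i'b_i-v_i$, finds the element of $\cL(2D)^d$ that agrees with the most $z_i$, and outputs its values at the $\beta_j$.
\end{enumerate}
\medskip

We now prove Proposition \ref{proposition:standard}. Let $\cB_k$ be the set of $k$-bad instances of the batch. By Hoeffding's inequality, $|\cB_k|\le e$ except with probability $\exp(-2\gamma^2\nu_0)$. With $w=f_Af_B+f_K$, we have
\begin{align*}
z_i=w(\alpha_i)-(u_i+v_i+a_ib_i).
\end{align*}
Thus $z_i=w(\alpha_i)$ outside $\cB_2$, and by (b) the output is correct if $|\cB_2|\le e$.

For security against $\cP_k$, add to its view the set $\cB_k$ and the other party's shares on $\cB_k$. These data and the observations $U_k$ are independent of the inputs. Condition on them, and assume $|\cB_k|\le e$.

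For $k=1$, the $b_i$ with $i\notin\cB_1$ are independent and uniform, and they mask the corresponding messages. By (a), the values of $f_B$ on $\cB_1$ are uniform for every value of $B$. Hence the view is independent of $B$.

For $k=2$ and $i\notin\cB_2$, the $a_i'$ are likewise uniform and independent of $(f_A,f_B,f_K)$, and $u_i'=w(\alpha_i)-a_i'b_i+v_i$. For $i\in\cB_2$, the receiver can compute the messages from $f_A(\alpha_i)$ and $w(\alpha_i)$. Since $K$ is uniform, $f_K$ is uniform on $\cL(2D)^d$, and so $w$ is independent of $(f_A,f_B)$. By (a), the values of $f_A$ on $\cB_2$ are uniform for every value of $A$. Hence the view is independent of $A$.

Finally, choose $r$ with $\sqrt\nu/\ell<\ell^r\le\sqrt\nu$ and run $\lfloor\nu/\nu_0\rfloor$ independent batches. Then \eqref{eq:correct}--\eqref{eq:security-2} hold with $\varepsilon=\nu\exp(-2\gamma^2\nu_0)\to0$, at the stated rate. \qed

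\section{Lower Bound by Sharing Error Locations}\label{section:lower}

We begin with a block of length $4$. The protocol of \cite{SW} uses the checks $(1,1,1,1)$, $(0,1,0,1)$ and $(0,0,1,1)$, which are columns of the polarization matrix. Let the parties instead evaluate the first check over the integers and announce it, and evaluate the other two modulo $4$ in private. If there is a single error, the announcements tell whether it changed $0$ to $1$ or $1$ to $0$. Up to this sign, the private results differ by the vector in $\{0,1\}^2\subset\mathbb{Z}_4^2$ that labels the error location. Hence they satisfy the relations of two bit OTs.

These OTs are not yet private, because each party can exclude some locations by looking at its own bits. We remedy this by giving every label to many locations.

\begin{theorem}\label{theorem:lower}
We have
\begin{align*}
\liminf_{q\downarrow0}\frac{C_Q(\BSC)}{h(q)}\ge
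\begin{cases}
\rho_Q&\text{if $Q\ge49$ is a square},\\
9/55&\text{if }Q=2,\\
1/36&\text{for every prime power }Q.
\end{cases}
\end{align*}
In particular, $C_Q(\BSC)/q\to\infty$ as $q\downarrow0$ for every $Q$.
\end{theorem}

\paragraph*{Square Fields}
Fix a square $Q\ge49$, and let $q$ be small. Put $\kappa=\lceil\log\frac1q\rceil$, let $d$ be the largest integer with $Q^d\le1/(q\kappa^5)$, and put $N=\kappa^4Q^d$. Then
\begin{align}\label{eq:parameters}
Nq\le\frac1\kappa,\qquad qd\log Q=(1-o(1))h(q).
\end{align}
Fix a labeling $\lambda:[N]\to\F_Q^d$ that uses each label $\kappa^4$ times. For $x\in\{0,1\}^N$, let $\Phi(x)\in\cG^d$ be the $\boxplus$-sum of $(\lambda(i),0)$ over all $i$ with $x_i=1$.

\medskip\noindent\textbf{Protocol 2} (one block)
\begin{enumerate}
\item $\cP_1$ sends a uniform word $\tilde X\in\{0,1\}^N$ over the BSC, and $\cP_2$ receives $\tilde Y$.
\item The parties announce the Hamming weights $|\tilde X|$ and $|\tilde Y|$. They keep the block if $\sigma:=|\tilde Y|-|\tilde X|$ is $\pm1$.
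\item If $\sigma=1$, their shares are $S_1=\boxminus\Phi(\tilde X)$ and $S_2=\Phi(\tilde Y)$. If $\sigma=-1$, they are $S_1=\Phi(\tilde X)$ and $S_2=\boxminus\Phi(\tilde Y)$.
\end{enumerate}
\medskip

A block with no error is discarded. A block whose only error is at $i$ is kept, and then $S_1\boxplus S_2=(\lambda(i),0)$. Since $(1-q)^{N-1}\ge1-\frac1\kappa$, the probability $p$ of keeping a block satisfies
\begin{align}\label{eq:keep}
\Big(1-\frac1\kappa\Big)Nq\le p\le Nq.
\end{align}

We verify \eqref{eq:faulty} for a kept block, with $U_1=(\tilde X,\sigma)$ and $U_2=(\tilde Y,\sigma)$. Each of these determines both announcements. Call a word \emph{balanced} if, among the positions of each label, both symbols occur at least $(1-\frac1\kappa)\frac{\kappa^4}{2}$ times. By Hoeffding's inequality and $Q^d\le2^\kappa$, a uniform word is unbalanced with probability at most $\zeta:=2^{\kappa+1}\exp(-\kappa^2/2)$. For a balanced $x$, a sign $\sigma_0$ and a label $t$, counting single errors gives
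\begin{align*}
\Pr\big(\tilde X=x,\ \sigma=\sigma_0,\ S_1\boxplus S_2=(t,0)\big)
\ge2^{-N}\Big(1-\frac1\kappa\Big)\frac{\kappa^4}{2}\,q(1-q)^{N-1}.
\end{align*}
Minimize over $t$, sum over $x$ and $\sigma_0$, and multiply by $Q^d/p$. By \eqref{eq:keep}, the left side of \eqref{eq:faulty} for $k=1$ is at least $(1-\zeta)(1-\frac1\kappa)^2$. The same holds for $k=2$, since $\tilde Y$ is also uniform and independent of the noise. A kept block is therefore a $\gamma$-faulty instance of width $d$ with $\gamma=\zeta+\frac2\kappa$, which tends to $0$ as $q\downarrow0$.

Now fix a small $q$ and run Protocol 2 on $\lfloor n/N\rfloor$ blocks. By \eqref{eq:keep}, at least $\nu=\lfloor(1-\frac2\kappa)nq\rfloor$ blocks are kept with probability tending to $1$ as $n\to\infty$; otherwise the parties abort. Given the public set of kept blocks, the first $\nu$ of them are independent copies of the above instance and are independent of all other blocks. Proposition \ref{proposition:standard} gives
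\begin{align*}
C_Q(\BSC)\ge(\rho_Q-4\gamma)\Big(1-\frac2\kappa\Big)qd\log Q.
\end{align*}
With \eqref{eq:parameters}, this proves the first case of Theorem \ref{theorem:lower}.

\paragraph*{Other Fields}
We use the embedding technique of \cite{CCXY,BMN}. Suppose that $\F_Q$-linear maps $\phi:\F_Q^k\to\F_{Q^c}$ and $\psi:\F_{Q^c}\to\F_Q^k$ satisfy $\psi(\phi(a)\phi(b))=ab$. Then $\phi$ is injective and $\psi$ is surjective. To perform $k$ OLEs with inputs $A,K,B\in\F_Q^k$, the parties perform one OLE over $\F_{Q^c}$ with inputs $\phi(A)$, $K'$ and $\phi(B)$, where $K'$ is drawn uniformly from $\psi^{-1}(K)$. The receiver applies $\psi$ to the result. Since $K'$ is uniform on $\F_{Q^c}$, the last sentence of Proposition \ref{proposition:standard} gives security. If $Q^c\ge49$ is a square, we thus obtain the constant $\frac kc\rho_{Q^c}$.

For any $Q$, take $k=1$ and $c=6$, with $\phi$ the inclusion and $\psi$ a projection onto $\F_Q$. Since $\rho_{Q^6}\ge\frac16$, this gives $\frac1{36}$.

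For $Q=2$, take $k=4$ and $c=10$, and represent $\F_{1024}$ by binary polynomials in $z$ of degree less than $10$. Let $\phi(a)$ be the polynomial of degree at most $4$ whose residues modulo $z$, $z+1$ and $z^2+z+1$ are the constants $a_1,a_2,a_3$, and whose coefficient of $z^4$ is $a_4$. The product $\phi(a)\phi(b)$ has degree at most $8$, so it is not reduced in $\F_{1024}$. Let $\psi$ read off the constant terms of the three residues and the coefficient of $z^8$. This gives $\frac4{10}\rho_{1024}=\frac9{55}$. \qed

\section{Upper Bound by Thresholds}\label{section:upper}

Protocol 2 produces faulty instances at the full rate $(1-o(1))h(q)$, and the factor $\frac12$ is lost only in Protocol 1. The following theorem shows that every protocol suffers this loss.

\begin{theorem}\label{theorem:upper}
If $W(y|x)>0$ for all $x$ and $y$, then for every prime power $Q$,
\begin{align}\label{eq:upper}
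C_Q(W)\le\max_{P_X}\max_{0\le\theta\le1}\min\big\{\theta H(X|Y),\ (1-\theta)H(Y|X)\big\}.
\end{align}
\end{theorem}

The inner maximum equals $\frac{H(X|Y)H(Y|X)}{H(X|Y)+H(Y|X)}$. For the BSC, both entropies are at most $h(q)$. Since $\rho_Q\to\frac12$ as $Q\to\infty$, Theorems \ref{theorem:lower} and \ref{theorem:upper} together with \eqref{eq:string} give the following.

\begin{corollary}\label{corollary:BSC}
For all $Q$ and $0<q<1$, we have $C_Q(\BSC)\le h(q)/2$. Moreover,
\begin{align*}
\lim_{q\downarrow0}\frac{\sup_QC_Q(\BSC)}{h(q)}
=\lim_{q\downarrow0}\frac{\sup_QC_Q(\BSC)}{C_{\mathtt{OT}}(\BSC)}=\frac12.
\end{align*}
\end{corollary}

Before the proof, we give two further applications.

\paragraph*{Discontinuity}
Consider the binary symmetric erasure channel that erases with probability $\frac12$ and otherwise acts as $\BSC$. Its string-OT capacity is $\frac12(1-h(q))$ \cite{AC}, which is continuous in $q$. At $q=0$, pairing erased with unerased positions gives $C_2\ge\frac12$ \cite{WI}. For $0<q<1$, all transition probabilities are positive, $H(X|Y)\le\frac12(1+h(q))$ and $H(Y|X)\le1+h(q)$. Thus \eqref{eq:upper} gives $C_2\le\frac13(1+h(q))$, and $C_2$ is discontinuous at $q=0$.

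\paragraph*{Cost of Error Correction}
Consider the channel on $\cG$ defined by $X\boxplus Y=(T,E)$. Here $T$ is uniform, and independently $E$ is $0$ with probability $1-\gamma$ and is otherwise a uniform nonzero element. At $\gamma=0$, each use gives a perfect random OLE, so $C_Q\ge\log Q$. For $0<\gamma<1$, both conditional entropies are at most $(1+\gamma)\log Q+h(\gamma)$, and a uniform input gives a $\gamma$-faulty instance of width $1$. Hence, for square $Q\ge49$,
\begin{align*}
\frac12-\frac3{\sqrt Q+1}\le\liminf_{\gamma\downarrow0}\frac{C_Q}{\log Q}\le\limsup_{\gamma\downarrow0}\frac{C_Q}{\log Q}\le\frac12,
\end{align*}
and the last inequality holds for every $Q$. Removing errors of any small but fixed frequency costs about half of the instances or more, and Protocol 1 is asymptotically optimal over large square fields.

\paragraph*{Thresholds}
We turn to the proof of Theorem \ref{theorem:upper}. Let $R>0$ be achievable. Take protocols with $\varepsilon=\varepsilon_n\to0$ and $m=\lceil nR/\log Q\rceil$, regarding the inputs of any surplus instances as local randomness. We may assume that all $n$ channel uses are made. Write $\Omega=(V_1,V_2)$, and let $J$ be uniform on $[m]$ and independent of everything else.

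For fixed sets $\cS,\cT\subset[n]$, define the losses
\begin{align*}
L_{1,j}(\cS)&=1-P_{A_j|V_2X_{\cS}}(A_j|V_2,X_{\cS}),\\
L_{2,j}(\cT)&=1-P_{B_j|V_1Y_{\cT}}(B_j|V_1,Y_{\cT}).
\end{align*}
They are functions of $\Omega$ with values in $[0,1]$. A small $L_{1,j}(\cS)$ means that the receiver would learn $A_j$ if it were shown $X_{\cS}$.

An \emph{$s$-subset} is a random subset of $[n]$, independent of $\Omega$, that contains each index independently with probability $s$. For an $s$-subset $\cS$ and $k=1,2$, let
\begin{align*}
F_{k,j}(s)=\E[L_{k,j}(\cS)\,|\,\Omega].
\end{align*}
By a diagonal argument, we pass to a subsequence of $n$ along which $F_{k,J}(s)$ converges in distribution for $k=1,2$ and every rational $s\in(0,1)$. We also require that $\frac1n\sum_iP_{X_i}$ converge to some $P_X$. Below, $H_1=H(X|Y)$ and $H_2=H(Y|X)$ refer to this $P_X$. Let
\begin{align*}
p_k(s)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\big(F_{k,J}(s)\le\delta\big),
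\end{align*}
which is the mass at $0$ of the limit distribution. It is the fraction of the inputs of $\cP_k$ that are exposed by \emph{almost every} $s$-subset. For real $s\in(0,1]$, let $\bar p_k(s)$ be the supremum of $p_k(r)$ over rational $r\in(0,s)$.

The proof rests on two propositions, which are proved in Appendices \ref{appendix:cover} and \ref{appendix:entropy}. Only the first uses the positivity of $W$.

\begin{proposition}\label{proposition:cover}
If $s,t\in(0,1)$ are rational and $s+t>1$, then $p_1(s)+p_2(t)\ge1$.
\end{proposition}

The second is an analogue of the bound for priority encoding transmission \cite{PET}. The difference is that here the set of exposed inputs depends on $\Omega$ and is not known to the decoder.

\begin{proposition}\label{proposition:entropy}
For $k=1,2$, the function $p_k$ is nondecreasing. For rationals $0<s_1<\cdots<s_M<1$ and $s_{M+1}:=\infty$,
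\begin{align}\label{eq:entropy}
R\sum_{i=1}^M\bar p_k(s_i)\Big(\frac1{s_i}-\frac1{s_{i+1}}\Big)\le H_k.
\end{align}
\end{proposition}

The case $M=1$ of \eqref{eq:entropy} shows that $\bar p_k(s)\to0$, and hence $p_k(s)\to0$, as $s\downarrow0$. Proposition \ref{proposition:cover} then gives $\bar p_1(1)=\bar p_2(1)=1$. Since $\bar p_k$ is nondecreasing and left-continuous, there is a random variable $\tau_k\in(0,1)$, the \emph{threshold}, with $\Pr(\tau_k<s)=\bar p_k(s)$.

The sum in \eqref{eq:entropy} equals $\E[1/\min\{s_i:s_i>\tau_k\}]$. Take $s_i=i/(M+1)$ for $i\le M$ and let $M\to\infty$. Fatou's lemma and Jensen's inequality give
\begin{align}\label{eq:threshold}
H_k\ge R\,\E[1/\tau_k]\ge R/\E[\tau_k].
\end{align}
By Proposition \ref{proposition:cover}, $\bar p_1(s)+\bar p_2(t)\ge1$ whenever $s+t>1$. Hence $\bar p_1(s)+\bar p_2(1-s)\ge1$ for all but countably many $s$, and
\begin{align*}
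\E[\tau_1]+\E[\tau_2]=2-\int_0^1\big(\bar p_1(s)+\bar p_2(1-s)\big)\,ds\le1.
\end{align*}
With $\theta=\E[\tau_1]$, \eqref{eq:threshold} yields $R\le\theta H_1$ and $R\le(1-\theta)H_2$. This proves Theorem \ref{theorem:upper}. \qed

\section{Discussions}\label{section:discussion}

The unbounded slope found in \cite{SW} persists when every transferred symbol has its own choice. The two problems nevertheless differ in their leading terms, because independent choices make the correction of even rare errors expensive.

Our bounds meet only in the limit of small $q$ and large square fields. For bit OT, the leading constant remains open between $\frac9{55}$ and $\frac12$. Protocol 2 loses nothing to first order for any field, so attaining $\frac12$ would follow from a version of Proposition \ref{proposition:standard} over $\F_2$ with rate close to $\frac12$. We do not know whether such a protocol exists.

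We have not optimized the lower bound for moderate $q$. Also, Theorem \ref{theorem:upper} does not cover channels with zero transition probabilities, and the erasure channel shows that it can fail for them. It would be interesting to know for which patterns of zeros it remains true.

\appendix

\subsection{Two Inequalities}\label{appendix:tools}

For random variables $A$ and $U$, let $\iota(A|U)=1-\sum_aP_{A|U}(a|U)^2$. This function of $U$ is the probability that two conditionally independent copies of $A$ differ. If $A-U-U'$ is a Markov chain, then
\begin{align}\label{eq:impurity}
\E\big[1-P_{A|U}(A|U)\,\big|\,U'\big]=\E[\iota(A|U)\,|\,U']\le\iota(A|U').
\end{align}
The equality follows by conditioning on $(U,U')$, and the inequality is Jensen's.

The second inequality is a form of reverse hypercontractivity (see \cite{MOS}). We give a short proof with a crude exponent.

\begin{lemma}\label{lemma:reverse}
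Let $\cS,\cT$ be random subsets of $[n]$ such that the pairs $(\mathbf 1[i\in\cS],\mathbf 1[i\in\cT])$ are i.i.d.\ and take each of the four values with probability at least $c>0$. Let $C\ge1+2/c^3$ be an integer. Then, for all functions $\phi,\psi$ with values in $[0,1]$,
\begin{align*}
\E[\phi(\cS)\psi(\cT)]\ge\big(\E[\phi(\cS)]\,\E[\psi(\cT)]\big)^C.
\end{align*}
\end{lemma}

\emph{Proof:}
We show that $\E[(uv)^C]\ge(\E u\,\E v)^C$ for all nonnegative $u=u(\cS)$ and $v=v(\cT)$. The lemma follows by taking $u=\phi^{1/C}\ge\phi$ and $v=\psi^{1/C}\ge\psi$. Conditioning on the last pair and using induction reduces the claim to $n=1$. We may also assume $\E u=\E v=1$.

Let $\Delta=(\max u)(\max v)-1\ge0$. Then $u,v\le1+\Delta$. Since both have mean $1$ and all atoms have mass at least $c$, we have $|u-1|,|v-1|\le\Delta/c$. Therefore $\E[uv]-1=\E[(u-1)(v-1)]\ge-\Delta^2/c^2$.

We have $(uv)^C\ge1+C(uv-1)$ everywhere. At the point where $uv=1+\Delta$, which has mass at least $c$, the right side can be increased by $\binom C2\Delta^2$. Thus
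\begin{align*}
\E[(uv)^C]\ge1-\frac{C\Delta^2}{c^2}+c\binom C2\Delta^2\ge1.
\end{align*}
\qed

\subsection{Proof of Proposition \ref{proposition:cover}}\label{appendix:cover}

As in converses based on common information \cite{PP}, we construct a variable $\Lambda$ that makes the two views conditionally independent. Choose $\eta>0$ such that
\begin{align*}
\eta<\min\{1-s,1-t\},\qquad\eta\le(s+t-1)\min_{x,y}W(y|x),
\end{align*}
and put $e_i=\eta/W(Y_i|X_i)\in[\eta,s+t-1]$. Given $\Omega$, generate sets $\cS,\cT$ and marks $\Xi_i\in\{0,1,2\}$, independently over $i$, according to the following table:
\begin{align*}
\begin{array}{ccc|l}
\mathbf 1[i\in\cS]&\mathbf 1[i\in\cT]&\Xi_i&\text{probability}\\\hline
0&0&0&\eta\\
0&1&2&1-s-\eta\\
1&0&1&1-t-\eta\\
1&1&0&e_i-\eta\\
1&1&1&s+t-1+2\eta-e_i
\end{array}
\end{align*}
The last two rows add up to $s+t-1+\eta$. Hence $(\cS,\cT)$ is independent of $\Omega$, the set $\cS$ is an $s$-subset, and $\cT$ is a $t$-subset. Lemma \ref{lemma:reverse} applies to them with an exponent $C$ that does not depend on $n$. Define
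\begin{align*}
\Lambda=\big(\Pi,\ \Xi^n,\ (X_i)_{i:\Xi_i=1},\ (Y_i)_{i:\Xi_i=2}\big).
\end{align*}

First, $V_1$ and $V_2$ are independent given $\Lambda$. Indeed, by \eqref{eq:rectangle}, the only factors of the joint law that involve both views are
\begin{align*}
W(y_i|x_i)\Pr(\Xi_i=\xi_i\,|\,X_i=x_i,Y_i=y_i).
\end{align*}
If $\xi_i=0$, this factor is the constant $\eta$. Otherwise $\Lambda$ fixes one of $x_i$ and $y_i$, and the factor depends on one view only.

Second, we have the Markov chains
\begin{align}\label{eq:chains}
\Omega-(\cS,V_2,X_{\cS})-\Lambda,\qquad\Omega-(\cT,V_1,Y_{\cT})-\Lambda.
\end{align}
To see the first, condition on $(\Omega,\cS)$. For $i\in\cS$, both $X_i$ and $Y_i$ are contained in the middle variable. For $i\notin\cS$, the mark is $0$ or $2$ with probabilities that do not depend on $\Omega$, and at most $Y_i$ is included in $\Lambda$. The second chain is verified in the same way.

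Fix $j$. Given $\Lambda$, draw two copies of $V_1$ and two copies of $V_2$, all independent. Each of the four pairs has the conditional law of $(V_1,V_2)$. If the $j$th output is correct for all four pairs, then subtracting the four equations gives $(A_j-A_j')(B_j-B_j')=0$. Therefore
\begin{align*}
\iota(A_j|\Lambda)\,\iota(B_j|\Lambda)\le4\Pr(\hat O_j\ne O_j\,|\,\Lambda).
\end{align*}
The losses lie in $[0,1]$, so \eqref{eq:impurity}, \eqref{eq:chains} and \eqref{eq:correct} give
\begin{align*}
\E[L_{1,j}(\cS)L_{2,j}(\cT)]\le\E\big[\min\{\iota(A_j|\Lambda),\iota(B_j|\Lambda)\}\big]\le2\sqrt{\varepsilon_n}.
\end{align*}
Applying Lemma \ref{lemma:reverse} for each value of $\Omega$, we obtain $\E[(F_{1,j}(s)F_{2,j}(t))^C]\le2\sqrt{\varepsilon_n}$. Thus, for every $\delta>0$,
\begin{align*}
\Pr(F_{1,J}(s)\le\delta)+\Pr(F_{2,J}(t)\le\delta)\ge1-2\sqrt{\varepsilon_n}\,\delta^{-2C}.
\end{align*}
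Letting $n\to\infty$ and then $\delta\downarrow0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{proposition:entropy}}\label{appendix:entropy}

We treat $k=1$. For $k=2$, exchange $(A,X,V_2)$ with $(B,Y,V_1)$ and use \eqref{eq:security-2} in place of \eqref{eq:security-1}.

\paragraph*{Decoding the Exposed Inputs}
Fix rationals $0<r<r'<s<1$. Since $p_1(r)$ is the mass at $0$ of the limit distribution, we can choose $\delta_n\in(0,\frac12)$ tending to $0$ so slowly that $\Pr(F_{1,J}(r)\le\delta_n^4)\to p_1(r)$. Define the function $Z=(Z_1,\ldots,Z_m)$ of $\Omega$ by
\begin{align*}
Z_j=\begin{cases}A_j&\text{if }F_{1,j}(r)\le\delta_n^4,\\ \bot&\text{otherwise.}\end{cases}
\end{align*}
We show that $Z$, including the positions of $\bot$, can be estimated from $V_2$ and an $s$-subset of the channel inputs.

Let $\cS_0$ be an $r$-subset. By two independent enlargements of $\cS_0$, form an $r'$-subset $\cS'$ and an $s$-subset $\cS$. All four membership patterns of $(\cS,\cS')$ have positive probability, so Lemma \ref{lemma:reverse} applies with an exponent $C$ that does not depend on $n$. Put
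\begin{align*}
\pi_j(a)=\Pr(A_j=a\,|\,\cS_0,V_2,X_{\cS_0}),\qquad
\bar\pi_j(a)=\E[\pi_j(a)\,|\,\Omega,\cS].
\end{align*}
The expectation is over a random subset of $\cS$, so $\bar\pi_j$ is a function of $(\cS,V_2,X_{\cS})$. Let $\hat Z_j=a$ if $\bar\pi_j(a)\ge1-\delta_n^2$, and let $\hat Z_j=\bot$ if there is no such $a$. Since $\E[1-\bar\pi_j(A_j)|\Omega]=F_{1,j}(r)$, Markov's inequality gives
\begin{align}\label{eq:miss}
\Pr(Z_j\ne\bot,\ \hat Z_j\ne Z_j)\le\delta_n^2.
\end{align}

Next we bound $\Pr(\hat Z_j\neq\bot)$. Let ${\cal E}_j$ be the event $\max_a\pi_j(a)\ge1-\delta_n$. By Markov's inequality given $(\Omega,\cS)$, we have $\Pr(\hat Z_j\ne\bot,\ {\cal E}_j^c)\le\delta_n$. On ${\cal E}_j$ we have $\iota(A_j|\cS_0,V_2,X_{\cS_0})\le2\delta_n$. Applying \eqref{eq:impurity} to the chain
\begin{align*}
A_j-(\cS',V_2,X_{\cS'})-(\cS_0,V_2,X_{\cS_0})
\end{align*}
gives $\E[\mathbf 1[{\cal E}_j]L_{1,j}(\cS')]\le2\delta_n$. Hence
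\begin{align*}
\E\big[\mathbf 1[\hat Z_j\ne\bot]\,L_{1,j}(\cS')\big]\le3\delta_n.
\end{align*}
For fixed $\Omega$, the first factor is a function of $\cS$ and the second is a function of $\cS'$. Lemma \ref{lemma:reverse} and Jensen's inequality therefore give
\begin{align*}
\E\big[\Pr(\hat Z_j\ne\bot|\Omega)\,F_{1,j}(r')\big]\le(3\delta_n)^{1/C}.
\end{align*}
Thus $\Pr(\hat Z_J\ne\bot)\le\Pr(F_{1,J}(r')\le\delta)+(3\delta_n)^{1/C}/\delta$ for every $\delta>0$, and so $\limsup_n\Pr(\hat Z_J\ne\bot)\le p_1(r')$. By \eqref{eq:miss},
\begin{align}\label{eq:estimate}
\Pr(\hat Z_J\ne Z_J)\le\Pr(\hat Z_J\ne\bot)-\Pr(Z_J\ne\bot)+2\delta_n^2\le p_1(r')-p_1(r)+o(1).
\end{align}
In particular, $p_1$ is nondecreasing.

\paragraph*{Counting Entropy}
Let $\Delta=\bar p_1(s)-p_1(r)$. It is at least $p_1(r')-p_1(r)$ and tends to $0$ as $r\uparrow s$. Take $r$ so close to $s$ that $\Delta<\frac12$. By \eqref{eq:estimate}, Fano's inequality for each $j$, and the concavity of $h$,
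\begin{align}\label{eq:fano}
H(Z|\cS,V_2,X_{\cS})\le m\big(h(\Delta)+\Delta\log Q\big)+o(n).
\end{align}
By \eqref{eq:security-1} and the continuity of entropy, $H(A|V_2)\ge m\log Q-o(n)$. Also $H(A|Z)\le m\Pr(Z_J=\bot)\log Q$. Therefore
\begin{align}\label{eq:large}
H(Z|V_2)\ge H(A|V_2)-H(A|Z)\ge nR\,p_1(r)-o(n).
\end{align}

For a $t$-subset $\cT$, define
\begin{align*}
g(t)=\frac{H(X_{\cT}|\cT,V_2)}{nt},\qquad
g_Z(t)=\frac{H(X_{\cT}|\cT,V_2,Z)}{nt},
\end{align*}
and put $g(\infty)=g_Z(\infty)=0$. The function $g_Z$ is nonincreasing, which is a version of Han's inequality \cite{Han}. Indeed, for fixed sets $\cT\subset\cT'$ the chain rule gives
\begin{align*}
H(X_{\cT}|V_2,Z)\ge\sum_{i\in\cT}H(X_i|X_{\cT'\cap[i-1]},V_2,Z).
\end{align*}
If $\cT$ retains each element of $\cT'$ with probability $t/t'$, the right side has mean $\frac t{t'}H(X_{\cT'}|V_2,Z)$.

Furthermore,
\begin{align*}
g(t)-g_Z(t)=\frac{I(Z\wedge X_{\cT}|\cT,V_2)}{nt}=\frac{H(Z|V_2)-H(Z|\cT,V_2,X_{\cT})}{nt}.
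\end{align*}
Consequently, for $s'\in(s,1)$ or $s'=\infty$,
\begin{align*}
g(s)-g(s')\ge\frac{H(Z|V_2)}{n}\Big(\frac1s-\frac1{s'}\Big)-\frac{H(Z|\cS,V_2,X_{\cS})}{ns}.
\end{align*}
The left side does not depend on $r$ or $r'$. Insert \eqref{eq:fano} and \eqref{eq:large}, let $n\to\infty$, and then let $r\uparrow s$. We obtain
\begin{align*}
\liminf_{n\to\infty}\big(g(s)-g(s')\big)\ge R\,\bar p_1(s)\Big(\frac1s-\frac1{s'}\Big).
\end{align*}
Sum this over $(s,s')=(s_i,s_{i+1})$ for $i=1,\ldots,M$. The differences add up to $g(s_1)$. By subadditivity, and by the concavity of conditional entropy in the input distribution,
\begin{align*}
g(s_1)\le\frac1n\sum_{i=1}^nH(X_i|Y_i)\le H_1+o(1).
\end{align*}
This proves \eqref{eq:entropy}. \qed

\begin{thebibliography}{99}

\bibitem{Yao} A.~C. Yao, ``Protocols for secure computations,'' in \emph{Proc. FOCS}, 1982.

\bibitem{Kilian} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.

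\bibitem{CK} C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.

\bibitem{NW} A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.

\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013.

\bibitem{RP} K.~S. Rao and V.~M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in \emph{Proc. ITW}, 2014.

\bibitem{SW} S.~Suda and S.~Watanabe, ``An improved lower bound on oblivious transfer capacity using polarization and interaction,'' in \emph{Proc. ISIT}, 2025, arXiv:2501.11883.

\bibitem{KW} S.~Koyama and S.~Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.

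\bibitem{WI} Y.~Wang and P.~Ishwar, ``Bootstrapped oblivious transfer and secure two-party function computation,'' 2009, arXiv:0902.0822.

\bibitem{HIKN} D.~Harnik, Y.~Ishai, E.~Kushilevitz, and J.~B. Nielsen, ``OT-combiners via secure computation,'' in \emph{Proc. TCC}, 2008.

\bibitem{IKOPSW} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, M.~Prabhakaran, A.~Sahai, and J.~Wullschleger, ``Constant-rate oblivious transfer from noisy channels,'' in \emph{Proc. CRYPTO}, 2011.

\bibitem{WW14} S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.

\bibitem{PP} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.

\bibitem{CC} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.

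\bibitem{Beaver} D.~Beaver, ``Precomputing oblivious transfer,'' in \emph{Proc. CRYPTO}, 1995.

\bibitem{GS} A.~Garcia and H.~Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, no.~2, 1996.

\bibitem{CCXY} I.~Cascudo, R.~Cramer, C.~Xing, and C.~Yuan, ``Amortized complexity of information-theoretically secure MPC revisited,'' in \emph{Proc. CRYPTO}, 2018.

\bibitem{BMN} A.~R. Block, H.~K. Maji, and H.~H. Nguyen, ``Secure computation with constant communication overhead using multiplication embeddings,'' in \emph{Proc. INDOCRYPT}, 2018.

\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, no.~3, 2013.

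\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inform. Control}, vol.~36, no.~2, 1978.

\end{thebibliography}
\end{document}
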